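# Necessary and Sufficient Conditions for Likelihood Ratio Differentiation of Stochastic Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which perturbations of an innovation law give a differentiable stationary distribution for *every* stochastic recursion that, under the nominal law, returns geometrically fast to a small set. Nothing is assumed about the perturbed chains. For the total variation norm, the exact condition is differentiability of the likelihood ratio in $L\log L$. For weights having a stationary moment of order $1+\delta$, the setting of Glynn and L'Ecuyer (1995), it is an explicit moment condition involving a Rényi divergence. We also give a condition for total variation Taylor expansions of any order $n$. It is necessary as well as sufficient, provided, when $n\ge3$, that the score does not vanish.

**Keywords:** Harris recurrent Markov chain, likelihood ratio, gradient estimation, relative entropy, regeneration.

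## 1. Introduction

Consider a Markov chain generated by

$$X_{t+1}=h(X_t,Z_{t+1}),\tag{1.1}$$

where the innovations $Z_t$ are i.i.d. with law $K_\theta$, and $\theta$ ranges over an open interval containing the nominal value $0$. Steady-state gradient estimation requires that the stationary distribution $\pi_\theta$ exist and be differentiable.

Theorem 4 of Glynn and L'Ecuyer (1995), henceforth GL, proves differentiability in the $f$-weighted total variation norm whenever $\pi_0f^{1+\delta}<\infty$. Besides geometric returns to a small set at $\theta=0$, it assumes that the perturbed chains are positive Harris recurrent and share a minorization. It also assumes that $k_\theta=dK_\theta/dK_0$ is pointwise continuously differentiable, with moments of all orders for local suprema of $k_\theta$, $1/k_\theta$ and $|k_\theta'|$.

We keep only the hypothesis on the nominal chain, and call a recursion satisfying it *geometric*. We then identify the families $(K_\theta)$ for which the conclusion holds for all geometric recursions. Put $d_\theta=(k_\theta-1)/\theta$ and $\ell(u)=\log(e+|u|)$. Absolute continuity turns out to be necessary, and the remaining conditions are as follows.

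i) Total variation differentiability holds if and only if $d_\theta$ converges in $L\log L$ (Theorem 1).

ii) A total variation Taylor expansion of order $n$ holds if $k_\theta$ has one in $L\log L$ whose $j$th coefficient lies in $L(\log L)^{1+(n-j)/2}$. The converse is true for $n\le2$, and for every $n$ if the first coefficient is nonzero (Theorem 1).

iii) Fix $\delta>0$, and put $p=1+1/\delta$ and $r_\theta=\log Ek_\theta^p$. The differentiability asserted by GL holds if and only if $d_\theta$ converges in probability, $r_\theta\to0$, and $E|d_\theta|^{p+cr_\theta}\ell(d_\theta)$ stays bounded for each $c>0$ (Theorem 2).

In each case, positive Harris recurrence of the perturbed chains is part of the conclusion. The derivative has a regenerative likelihood ratio (LR) representation (Theorem 3).

Several criteria have appeared since GL. Kartashov (1996), Heidergott and Hordijk (2003), and Glynn and Olvera-Cravioto (2019) use weighted operator norms. Ferré, Hervé and Ledoux (2013) and Truquet (2020) use scales of such norms. Under these hypotheses the perturbed chains remain geometrically recurrent.

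The closest work is Rhee and Glynn (2023, Theorem 4.1), on which the estimators of Wang and Rhee (2026) rest. It replaces geometric ergodicity by a minorization and two nested drift inequalities, all uniform in $\theta$. These force the mean hitting time of the small set to be $\pi_\theta$-integrable. Example 1 gives a queue to which our theorem applies although this integrability fails for every $\theta\ne0$.

Those differentiability criteria are sufficient conditions. They permit general perturbations of the kernel, and Rhee and Glynn also permit a subgeometric nominal chain. We work in the model (1.1) of GL with $h$ fixed. Our necessity statements concern the class of all geometric recursions; an individual recursion may of course ignore its innovations.

Section 2 studies likelihood ratios up to a return time, and Section 3 passes to the stationary distribution. Section 4 contains the main theorems, and Section 5 gives examples.

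## 2. LR's over a Return Cycle

The states and innovations lie in separable metric spaces $\mathsf X$ and $\mathsf Z$, and $h$ is measurable. We write $P_\theta$ for the transition kernel and $E_{\theta,x}$ for expectation from $x$, and omit $\theta$ when it is $0$. For a function $u$ on $\mathsf Z$, $Eu$ means $\int u\,dK$. The total variation norm is $\|\cdot\|$. Constants $C$ may change from line to line, but do not depend on $x$ or $\theta$.

The recursion is *geometric* if it satisfies the following condition.

**(G)** There are a measurable set $A$, an integer $m\ge1$, constants $\lambda,\beta>0$, and a probability $\varphi$ such that, with $T=\inf\{t\ge1:X_t\in A\}$:

- (i) $P^m(x,\cdot)\ge\lambda\varphi$ for $x\in A$;
- (ii) $V(x)=E_xe^{\beta T}$ is finite on $\mathsf X$ and bounded on $A$.

A Banach-valued function of $\theta$ has an *expansion of order $n$* if it equals a polynomial plus $o(\theta^n)$ as $\theta\to0$. Order $1$ is differentiability at $0$. Our conditions on the innovations are indexed by an integer $n\ge1$ and a real $p>1$.

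**(C$_n$)** For small $\theta$, $K_\theta\ll K$ and
$$k_\theta=1+\sum_{j=1}^n\theta^js_j+\theta^n\rho_\theta,$$
where $E|\rho_\theta|\ell(\rho_\theta)\to0$, and $E|s_j|\ell(s_j)^{1+(n-j)/2}<\infty$ for $1\le j\le n$.

**(B$_p$)** For small $\theta$, $K_\theta\ll K$. As $\theta\to0$, $d_\theta$ converges in $K$-probability to some $s_1$, and $r_\theta=\log Ek_\theta^p\to0$. Moreover,
$$\limsup_{\theta\to0}E\big[|d_\theta|^{p+cr_\theta}\ell(d_\theta)\big]<\infty\quad\text{for every }c>0.\tag{2.1}$$

Since $Ek_\theta=1$, the coefficients in (C$_n$) have mean zero. Condition (B$_p$) gives convergence of $d_\theta$ in $L^{p'}$ for $1<p'<p$, and hence (C$_1$). By Fatou's lemma it also gives $E|s_1|^p\ell(s_1)<\infty$.

**Remark 1.** Assumptions A5 and A8 of GL give (G) on the set $\{V<\infty\}$. This set contains $A$ and is absorbing whenever $K_\theta\ll K$. Their A6 and A7 give (B$_p$) for every $p$, by the mean value theorem.

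Assume (G) throughout Sections 2 and 3. Let $W=1+\log V$, and let $\bar V$ equal $1$ on $A$ and $V$ off $A$. Conditioning on the first step shows that
$$\xi_x(z)=e^\beta\,\bar V(h(x,z))/V(x)$$
has $E\xi_x=1$. Consequently
$$E_x[V(X_t);T>t]\le e^{-\beta t}V(x),\tag{2.2}$$
and, whenever $h(x,z)\notin A$,
$$V(h(x,z))\le V(x)\xi_x(z),\qquad W(h(x,z))\le W(x)\big(1+\log^+\xi_x(z)\big).\tag{2.3}$$
This suggests the norms
$$\|u\|_{[a]}=\sup\{E|u|(1+\log^+\xi)^a:\ \xi\ge0,\ E\xi\le1\},\qquad a\ge1.$$

**Lemma 1.** *If $E|u|\ell(u)^a<\infty$, then $\|u\|_{[a]}<\infty$. If $E|u_i|\ell(u_i)^a\to0$, then $\|u_i\|_{[a]}\to0$.*

**Proof.** Let $0<\epsilon\le1$. Separating the cases $\xi\le(u/\epsilon)^2$ and $|u|<\epsilon\sqrt\xi$ gives
$$|u|(1+\log^+\xi)^a\le3^a(1-\log\epsilon)^a|u|\ell(u)^a+C_a\epsilon(1+\xi).$$
Take expectations. For the second claim, let $i\to\infty$ and then $\epsilon\to0$. □

The next lemma replaces all stability assumptions on the perturbed chains. Its ingredients are the Gibbs inequality and its Rényi analogue. For related uses of these, see Atar, Chowdhary and Dupuis (2015) and Birrell, Katsoulakis and Rey-Bellet (2021).

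**Lemma 2.** *Let $k$ be a probability density with respect to $K$, and let $E^k_x$ refer to innovations with that density.*

*(a) If $Ek\log^+k\le\beta/2$, then $E_x^kT\le2W(x)/\beta$.*

*(b) If $0<a\le1/2$ and $Ek^{1+2a}\log^+k\le\beta/2$, then $E_x^ke^{a\beta T/2}\le V(x)^a$.*

**Proof.** (a) The inequality $k\log\xi\le k\log k+\xi-k$ gives $Ek\log\xi_x\le\beta/2$. Thus
$$E_x^k\log\bar V(X_1)\le\log V(x)-\beta/2.$$
Iterate up to $T\wedge t$, use $\log\bar V\ge0$, and let $t\to\infty$.

(b) With $b=a/(1-a)\le2a$, we have $Ek^{1+b}\le1+bEk^{1+b}\log^+k\le e^{b\beta/2}$. Hölder's inequality gives $Ek\xi_x^a\le(Ek^{1+b})^{1-a}\le e^{a\beta/2}$. Thus
$$E_x^k\bar V(X_1)^a\le e^{-a\beta/2}V(x)^a.$$
Iterate as before, using $\bar V\ge1$. □

Since $\theta$ takes both signs, nonnegativity of $k_\theta$ forces extra integrability of the score.

**Lemma 3.** *Suppose $k_\theta$ has an expansion of order $n$ in $L^1(K)$, with coefficients $s_j$. If $n=2$, then $E|s_1|^{3/2}<\infty$. If $n\ge3$, then $Es_1^2<\infty$.*

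**Proof.** Write $k_\theta=1+\theta s_1+\theta^2(s_2+\epsilon_\theta)$, and let $B_i=\{2^{i+1}\le|s_1|<2^{i+2}\}$. For large $i$, nonnegativity at $\theta=\pm2^{-i}$ gives $4^i\le|s_2|+|\epsilon_{2^{-i}}|+|\epsilon_{-2^{-i}}|$ on $B_i$. Hence
$$E[s_1^2;B_i]\le16\big(E[|s_2|;B_i]+E|\epsilon_{2^{-i}}|+E|\epsilon_{-2^{-i}}|\big).$$
The right side is bounded, so $E[|s_1|^{3/2};B_i]\le C2^{-i/2}$. If $n\ge3$, then $E|\epsilon_\theta|=O(\theta)$ and the right side is summable. □

Put $L_{u,t}=\prod_{i=u+1}^tk_\theta(Z_i)$ and $L_t=L_{0,t}$. Define
$$U_\theta g(x)=E_{\theta,x}\sum_{t=1}^Tg(X_t)=E_x\sum_{t=1}^TL_t\,g(X_t).$$

**Proposition 1.** *Under (G) and (C$_n$), $E_{\theta,x}T\le CW(x)$ for all $x$ and all small $\theta$. Moreover, $U_\theta(x,\cdot)$ has an expansion of order $n$ in total variation, uniformly over $x\in A$.*

**Proof.** Taking $\xi=k_\theta$ in the definition of the norm gives $Ek_\theta\log^+k_\theta\le\|k_\theta-1\|_{[1]}$. This tends to $0$ by Lemma 1, so Lemma 2(a) proves the first claim.

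Let $G_\theta g(x)=\sum_{t\ge0}E_x[L_tg(X_t);T>t]$. Then $U_\theta=G_\theta P_\theta$, and $P_\theta(x,\cdot)$ has an expansion of order $n$ uniformly over all $x$. It therefore suffices to expand $G_\theta$.

*Step 1: basic bounds.* If $n\le2$, set $\sigma=0$ and $\kappa=1$. If $n\ge3$, set $\sigma=s_1$ and $\kappa=1/2$. In this proof $j$ ranges over $1/\kappa\le j\le n$, so $\kappa j\ge1$. We have
$$k_\theta=1+\theta\sigma+b_\theta,\qquad b_\theta=\sum_j\theta^js_j+\theta^n\rho_\theta.$$
By Lemmas 1 and 3, $E\sigma^2<\infty$ and $\|s_j\|_{[1+\kappa(n-j)]}<\infty$.

Define $Q[u]g(x)=E_x[u(Z_1)g(X_1);X_1\notin A]$. By (2.3),
$$Q[|u|]W^a\le\|u\|_{[a]}W^a.\tag{2.4}$$
Write $M_t=\prod_{u=1}^t(1+\theta\sigma(Z_u))=\sum_i\theta^ie_{i,t}$, and define
$$F_ig(x)=\sum_{t\ge0}E_x[e_{i,t}\,g(X_t);T>t].$$
With $D=1\vee(2E\sigma^2/\beta)^{1/2}$, we claim that for all $i\ge0$ and $a\ge0$,
$$\sum_{t\ge0}E_x[|e_{i,t}|W(X_t)^a;T>t]\le C_aD^iW(x)^{a+1+\kappa i}.\tag{2.5}$$

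To see this, put $w=W(x)\ge1$. Orthogonality gives
$$Ee_{i,t}^2=\binom ti(E\sigma^2)^i\le D^{2i}w^ie^{\beta t/(2w)}.$$
Also $W^{2a}\le C_aw^{2a}(eV)^{1/w}$. Jensen's inequality and (2.2) then give
$$E_x[W(X_t)^{2a};T>t]\le C_aw^{2a}e^{1-\beta t/w}.$$
By Cauchy–Schwarz, the $t$th term of (2.5) is at most $C_aD^iw^{a+i/2}e^{-\beta t/(4w)}$. Summing over $t$ proves the claim.

*Step 2: coefficients.* Put $\zeta=\zeta(x)=|\theta|W(x)^\kappa$. The telescoping identity $L_t=M_t+\sum_{u=1}^tM_{u-1}b_\theta(Z_u)L_{u,t}$ and the Markov property give
$$G_\theta=\sum_{i\ge0}\theta^iF_i\big(I+Q[b_\theta]G_\theta\big)\tag{2.6}$$
at every $x$ with $\zeta\le1/(2D)$. Absolute convergence follows from (2.4), (2.5) and $\|G_\theta(x,\cdot)\|\le CW(x)$. As in Rhee and Glynn (2023, Theorem 3.1), the fully perturbed kernel is placed last.

For $0\le l\le n$, define recursively
$$G^{(l)}=F_l+\sum_{i+j\le l}F_iQ[s_j]G^{(l-i-j)}.$$
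By induction, using (2.4) and (2.5), each term of the sum has norm at most $CW^{2+\kappa(l-j)}$. Since $\kappa j\ge1$,
$$\|G^{(l)}(x,\cdot)\|\le CW(x)^{1+\kappa l}.\tag{2.7}$$

*Step 3: remainders.* Let $R_l=G_\theta-\sum_{i<l}\theta^iG^{(i)}$ for $0\le l\le n+1$. Where $\zeta\le1/(2D)$, (2.6) gives
$$R_l=\sum_{i\ge l}\theta^iF_i+\sum_{i,j}\theta^{i+j}F_iQ[s_j]R_{(l-i-j)^+}+\theta^n\sum_i\theta^iF_iQ[\rho_\theta]G_\theta.\tag{2.8}$$
We show by induction that, for all $x$ and all small $\theta$,
$$\|R_l(x,\cdot)\|\le CW(x)\zeta^l,\qquad0\le l\le n.\tag{2.9}$$
The case $l=0$ is the first claim of the proposition. Where $\zeta>1/(2D)$, (2.9) follows from that case and (2.7).

Now suppose $\zeta\le1/(2D)$. The first sum in (2.8) has norm at most $CW\zeta^l$. The last term has norm at most
$$C|\theta|^nW^2\|\rho_\theta\|_{[1]}\le CW\zeta^n\|\rho_\theta\|_{[1]}.$$
In the middle sum, $l'=(l-i-j)^+$ satisfies $l'<l$ and $l'\le n-j$. The $(i,j)$ term therefore has norm at most
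$$CD^i|\theta|^{i+j+l'}W^{2+\kappa(i+l')}\le CD^iW\zeta^{i+j+l'}\le CD^iW\zeta^{\max(i,l)}.\tag{2.10}$$
Summing proves (2.9).

Finally take $l=n+1$ in (2.8) and $x\in A$, where $W$ is bounded. The first and last terms are uniformly $o(\theta^n)$. For $i\ge1$ we still have $l'\le n-j$, so by (2.10) those middle terms sum to $O(\theta^{n+1})$.

For $i=0$, put $a=1+\kappa(n-j)$. By (2.7), and by (2.9) at the indices $n-j$ and $n+1-j$,
$$\|R_{n+1-j}(x',\cdot)\|\le C|\theta|^{n-j}W(x')^a\min\{1,\zeta(x')\}\quad\text{for all }x'.$$
Splitting $s_j$ at a level $v$ and applying (2.4) and (2.5), we obtain
$$\sup_{x\in A}\|\theta^jF_0Q[s_j]R_{n+1-j}(x,\cdot)\|\le C|\theta|^n\big(v|\theta|+\|s_j\mathbf 1(|s_j|>v)\|_{[a]}\big).$$
Divide by $|\theta|^n$, let $\theta\to0$, and then let $v\to\infty$ using Lemma 1. Thus $R_{n+1}=o(\theta^n)$ uniformly on $A$. □

**Proposition 2.** *Under (G) and (B$_p$), for small $\theta$,*
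$$\sup_{x\in A}E_x\sum_{t=1}^T|L_t-1|^p\le C|\theta|^p.$$

**Proof.** Drop $\theta$ from $k_\theta,d_\theta,r_\theta$. If $r=0$, then $k=1$ a.e. and there is nothing to prove. Otherwise put
$$a=2r/\beta,\qquad\tilde k=e^{-r}k^p,\qquad\Phi=|d|^{p+2ap}\ell(d).$$
Then $\tilde k$ is a probability density. For small $\theta$ we have $a\le1/4$ and, by (2.1), $E\Phi\le C$.

Separating the cases $|\theta d|\le1$ and $|\theta d|>1$ shows that
$$\tilde k^{1+2a}\log^+\tilde k\le pk^{p+2ap}\log^+k\le C|\theta|(1+\Phi).$$
So Lemma 2(b) applies to $\tilde k$ for small $\theta$, and
$$J(x):=E_x\sum_{t=1}^TL_t^p=E_x^{\tilde k}\sum_{t=1}^Te^{rt}\le\frac{e^r(V(x)^a-1)}r\le CV(x)^aW(x).$$
Separating the cases $\xi\le|d|^{2p}$ and $\xi>|d|^{2p}$ gives
$$|d|^p\xi^a(1+\log^+\xi)\le C(\Phi+1+\xi).$$
Together with (2.3), this yields, for every $x$,
$$E_x\big[|d(Z_1)|^p\{1+\mathbf 1(X_1\notin A)J(X_1)\}\big]\le CV(x)^aW(x)\le CV(x).$$
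By the Markov property and (2.2),
$$E_x\sum_{t=u}^T|d(Z_u)L_{u,t}|^p\le Ce^{-\beta(u-1)}V(x).$$
Since $L_t-1=\theta\sum_{u\le t}d(Z_u)L_{u,t}$, Minkowski's inequality completes the proof. □

## 3. Harris Recurrence of the Perturbed Recursions

The perturbed chains are not assumed to share a minorization, so we do not split them. We use instead the chain observed on $A$ (Meyn and Tweedie 1993, Chapter 10), together with the perturbation series of Schweitzer (1968) and Kartashov (1996).

For $x\in A$, let $H_\theta(x,\cdot)=U_\theta(x,\cdot\cap A)$ be the law of $X_T$. Write $\|\eta\|_{p,\nu}$ for the $L^p(\nu)$ norm of $d\eta/d\nu$.

**Proposition 3.** *Assume (G) and (C$_n$). For small $\theta$, $X$ is positive Harris recurrent, and*
$$\pi_\theta=\frac{\nu_\theta}{\nu_\theta(\mathsf X)},\qquad\nu_\theta=\mu_\theta U_\theta,\qquad\mu_\theta=\sum_{i\ge0}\mu\big[(H_\theta-H)\Gamma\big]^i.\tag{3.1}$$
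*Here $\mu$ is the invariant probability of $H$, and $\Gamma$ is the inverse of $I-H$ on signed measures of mass zero. The operator $\Gamma$ is bounded for $\|\cdot\|$ and for $\|\cdot\|_{p,\mu}$, $1<p<\infty$.*

**Proof.** Let $\bar H_\theta=m^{-1}\sum_{j=1}^mH_\theta^j$. Let $\psi$ be the nominal law of the first position in $A$, at a time $t\ge0$, when $X_0\sim\varphi$.

The first visit to $A$ at or after time $m$ is one of the first $m$ returns. Hence $\bar H(x,\cdot)\ge(\lambda/m)\psi$, and $\bar H$ contracts measures of mass zero by the factor $1-\lambda/m$. On those measures,
$$\Gamma=\Big(m^{-1}\sum_{j=1}^m\sum_{u<j}H^u\Big)\sum_{i\ge0}\bar H^i$$
is a bounded inverse of $I-H$.

The map $\eta\mapsto\eta\bar H^i-\eta(A)\mu$ has norm at most $2(1-\lambda/m)^i$ for $\|\cdot\|_{1,\mu}$, and at most $2$ for $\|\cdot\|_{\infty,\mu}$. By Riesz–Thorin interpolation, its norm for $\|\cdot\|_{p,\mu}$ decays geometrically. Since $H$ is a contraction for that norm, $\Gamma$ is bounded there too.

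By Proposition 1, $H_\theta$ is stochastic and tends to $H$ in operator norm. For small $\theta$, $\bar H_\theta$ is therefore a strict contraction on measures of mass zero. It has a unique invariant probability $\mu_\theta$, and $\bar H_\theta^i(x,\cdot)\to\mu_\theta$ uniformly. As $H_\theta$ commutes with $\bar H_\theta$, we have $\mu_\theta H_\theta=\mu_\theta$. Thus $\mu_\theta-\mu=\mu_\theta(H_\theta-H)\Gamma$, which gives the series in (3.1).

If $\mu_\theta(B)>0$, the uniform convergence shows that, from any point of $A$, the set $B$ is hit within a fixed number of returns with probability at least $\mu_\theta(B)/2$. Since $A$ is reached almost surely from every state, so is $B$. This is Harris recurrence.

Finally, $\nu_\theta$ is finite and restricts to $\mu_\theta$ on $A$. Decomposing on the last step gives $\nu_\theta=\mu_\theta P_\theta+(\nu_\theta|_{A^c})P_\theta=\nu_\theta P_\theta$. □

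## 4. Derivatives of the Stationary Distribution

We begin with the recursions that will establish necessity.

**Lemma 4.** *Suppose that each geometric recursion has a stationary distribution for all sufficiently small $\theta$. Then $K_\theta\ll K$ for small $\theta$.*

**Proof.** Otherwise, taking a countable union of null sets, we find $\theta_i\to0$ and a $K$-null set $B$ with $b_i=K_{\theta_i}(B)>0$. On the nonnegative integers, let $h(x,z)=(x+2)^2$ for $z\in B$, and $h(x,z)=(x-1)^+$ otherwise. This recursion is geometric with $A=\{0\}$.

If $b_i=1$, the chain tends to infinity under $\theta_i$. If $b_i<1$, the state $0$ can be reached from every state, so a stationary distribution would force $E_{\theta_i,0}T<\infty$. But $E_{\theta_i,0}T\ge b_i^j2^{2^j}$ for every $j\ge1$. □

Call a measurable $N:\mathsf Z\to\{1,2,\ldots\}$ *admissible* if $Ee^{\gamma N}<\infty$ for some $\gamma>0$. For example, $\lceil c\,\ell(u)\rceil$ is admissible for any $u\in L^1(K)$ and $c>0$.

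The associated *recording recursion* has as states the empty word $\emptyset$ and the words $(z_1,\ldots,z_t)$ with $t\le N(z_1)$. It appends each innovation to the current word, except that a word of length $N(z_1)$ is sent to $\emptyset$. It is geometric with $A=\{\emptyset\}$. The stationarity equations show that, on words of length $t$,
$$\frac{\pi_\theta(dz_1\cdots dz_t)}{\pi_\theta(\{\emptyset\})}=\mathbf 1(N(z_1)\ge t)\,L_t\,K(dz_1)\cdots K(dz_t).\tag{4.1}$$

The next lemma is a version of the classical local asymptotic normality calculation. Given $s_0=1$ and mean-zero $s_1,\ldots,s_n\in L^1(K)$, let $c_{l,t}$ be the coefficient of $\theta^l$ in $\prod_{u=1}^t\sum_{j=0}^n\theta^js_j(Z_u)$.

**Lemma 5.** *If $0<\omega:=Es_1^2<\infty$, there are $\epsilon>0$ and $t_0$ such that, for $t\ge t_0$ and all real $a_0,\ldots,a_n$,*
$$E\Big|\sum_{l=0}^na_lc_{l,t}\Big|\ge\epsilon\sum_{l=0}^n|a_l|t^{l/2}.$$

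**Proof.** For real $v$, locally uniformly in complex $y$,
$$E\Big[e^{\mathrm ivs_1/\sqrt t}\sum_{j=0}^n(y/\sqrt t)^js_j\Big]=1+\frac{\mathrm iyv\omega-v^2\omega/2}t+o(1/t).$$
The terms with $j\ge2$ are $o(1/t)$ because $Es_j=0$. Raise this to the power $t$ and extract coefficients by Cauchy's formula. With $S_t=\sum_{u\le t}s_1(Z_u)$, we get
$$t^{-l/2}E\big[c_{l,t}e^{\mathrm ivS_t/\sqrt t}\big]\longrightarrow e^{-v^2\omega/2}(\mathrm iv\omega)^l/l!.$$
For $v,l\in\{0,\ldots,n\}$, the limit is a rescaled Vandermonde matrix and is invertible. The matrices on the left therefore have uniformly bounded inverses for large $t$. Apply them to the vector $(a_lt^{l/2})_l$. Each coordinate of the result has modulus at most $E|\sum_la_lc_{l,t}|$. □

In the following theorems, the neighborhood of $0$ may depend on the recursion.

**Theorem 1.** *If (C$_n$) holds, then every geometric recursion is positive Harris recurrent for small $\theta$, and $\pi_\theta$ has an expansion of order $n$ in total variation.*

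*Conversely, suppose that this conclusion holds for every geometric recursion. If $n\ge3$, suppose also that $\|K_\theta-K\|$ is not $o(\theta)$. Then (C$_n$) holds.*

**Proof.** Expansions are preserved by bounded bilinear maps and by inversion near an invertible element of a Banach algebra. Sufficiency thus follows from Propositions 1 and 3.

For necessity, Lemma 4 supplies $k_\theta$. For each admissible $N$, the measure $\pi_\theta/\pi_\theta(\{\emptyset\})$ of the recording recursion has an expansion of order $n$. Taking $N=1$ in (4.1) shows that $k_\theta$ has such an expansion in $L^1(K)$, with mean-zero coefficients $s_j$ and remainder $\theta^n\rho_\theta$.

For fixed $t$, the coefficients of $L_t$ are then the $c_{l,t}$. By uniqueness of coefficients and (4.1), every admissible $N$ satisfies
$$\sum_{t\ge1}E[|c_{l,t}|;N(Z_1)\ge t]<\infty\quad(l\le n),\tag{4.2}$$
$$\sum_{t\ge1}E\Big[\Big|L_t-\sum_{l\le n}\theta^lc_{l,t}\Big|;N(Z_1)\ge t\Big]=o(\theta^n).$$
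We have $E[L_t\mid Z_1]=k_\theta(Z_1)$ and $E[c_{l,t}\mid Z_1]=s_l(Z_1)$. Jensen's inequality gives
$$EN|s_l|<\infty,\qquad EN|\rho_\theta|\to0.\tag{4.3}$$
The choice $N=\lceil\ell(s_l)\rceil$ yields $E|s_l|\ell(s_l)<\infty$.

Suppose $E|\rho_{\theta_i}|\ell(\rho_{\theta_i})\ge\epsilon>0$ along some $\theta_i\to0$. Pass to a subsequence with $\sum_iE|\rho_{\theta_i}|<\infty$. Then $N=\lceil\ell(\sum_i|\rho_{\theta_i}|)\rceil$ is admissible and contradicts (4.3). So $E|\rho_\theta|\ell(\rho_\theta)\to0$. This settles $n=1$ and, with Lemma 3, $n=2$.

For $n\ge3$, Lemma 3 and the extra hypothesis give $0<Es_1^2<\infty$. Write
$$c_{n,t}=\sum_{j=0}^ns_j(Z_1)\,c^*_{n-j,t-1},$$
where the $c^*$ are formed from $Z_2,\ldots,Z_t$. Apply Lemma 5 conditionally on $Z_1$ and substitute in (4.2):
$$E\Big[|s_j|\sum_{t_0<t\le N}(t-1)^{(n-j)/2}\Big]<\infty.$$
Hence $E|s_j|N^{1+(n-j)/2}<\infty$. Take $N=\lceil\ell(s_j)\rceil$. □

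For $f\ge0$, let $\|\eta\|_f=\int f\,d|\eta|$, which equals $\sup_{|g|\le f}|\eta g|$ when finite. We call $\pi_\theta$ *$f$-differentiable* if $\|(\pi_\theta-\pi)/\theta-\pi'\|_f\to0$ for a finite signed measure $\pi'$ with $\|\pi'\|_f<\infty$.

**Theorem 2.** *Let $\delta>0$ and $p=1+1/\delta$. The following are equivalent.*

*(a) Condition (B$_p$) holds.*

*(b) Every geometric recursion is positive Harris recurrent for small $\theta$, and $\pi_\theta$ is $f$-differentiable for every $f\ge0$ with $\pi f^{1+\delta}<\infty$.*

**Proof.** Let $q=1+\delta$, the exponent conjugate to $p$.

*(a) implies (b).* For $\eta=u\cdot\mu$, Hölder's inequality and Proposition 2 give
$$|\eta(U_\theta-U)g|\le E_\mu\sum_{t=1}^T|u(X_0)|\,|L_t-1|\,|g(X_t)|\le C|\theta|\,\|\eta\|_{p,\mu}(\nu|g|^q)^{1/q}.$$
Thus $\|\eta(U_\theta-U)\|_{p,\nu}\le C|\theta|\|\eta\|_{p,\mu}$. In the same way, $\sup_AE_xT<\infty$ gives $\|\eta U\|_{p,\nu}\le C\|\eta\|_{p,\mu}$.

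Restricting to $A$, where $\nu=\mu$, shows that $H_\theta-H$ has norm $O(\theta)$ for $\|\cdot\|_{p,\mu}$. By (3.1), the density $D_\theta$ of $(\pi_\theta-\pi)/\theta$ with respect to $\pi$ is bounded in $L^p(\pi)$.

Since (B$_p$) implies (C$_1$), Theorem 1 shows that $D_\theta$ converges in $L^1(\pi)$ to some $D_0$. Fatou's lemma puts $D_0$ in $L^p(\pi)$. For any $v>0$,
$$\pi(f|D_\theta-D_0|)\le v\|D_\theta-D_0\|_{L^1(\pi)}+C\|f\mathbf 1(f>v)\|_{L^q(\pi)}.$$
Let $\theta\to0$ and then $v\to\infty$.

*(b) implies (a).* Taking $f=1$, Theorem 1 gives (C$_1$). So $k_\theta$ exists and $d_\theta$ converges in $L^1$.

Fix an admissible $N$, and let $\nu^*$ be the measure (4.1) at $\theta=0$. Define $D_\theta^*=(L_t-1)/\theta$ on words of length $t$. By (b), $\nu^*(f|D^*_\theta|)$ stays bounded as $\theta\to0$ for each nonnegative $f\in L^q(\nu^*)$.

It follows that $D_\theta^*$ stays bounded in $L^p(\nu^*)$. Otherwise choose $\theta_i\to0$ and $f_i\ge0$ with $\nu^*f_i^q\le1$ and $\nu^*(f_i|D^*_{\theta_i}|)\ge4^i$; then $f=\sum_i2^{-i}f_i$ gives a contradiction. Thus
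$$\limsup_{\theta\to0}|\theta|^{-p}\sum_{t\ge1}E[|L_t-1|^p;N(Z_1)\ge t]<\infty.\tag{4.4}$$
With $N=1$, this shows that $E|d_\theta|^p$ is bounded. Hence $r_\theta\to0$.

Telescoping gives $E|L_{1,t}-1|^p\le C|\theta|^pt^pe^{r_\theta t}$. Since $L_{1,t}$ is independent of $Z_1$ and $N$ has an exponential tail, (4.4) also holds with $L_{1,t}$ in place of $L_t$. Subtracting, and using $L_t-L_{1,t}=\theta d_\theta(Z_1)L_{1,t}$, we find that
$$E\Big[|d_\theta|^p\sum_{t=1}^Ne^{r_\theta(t-1)}\Big]$$
stays bounded. Applying this to $2N$ gives
$$\limsup_{\theta\to0}E\big[|d_\theta|^pNe^{r_\theta N}\big]<\infty\quad\text{for every admissible }N.\tag{4.5}$$

Suppose (2.1) fails for some $c$, which we may take to be at least $1$. Choose $\theta_i\to0$ so that, writing $d_i=d_{\theta_i}$ and $r_i=r_{\theta_i}$,
$$cr_i\le1,\qquad E|d_i|^{p+cr_i}\ell(d_i)\ge8^i.$$
The function $N=\lceil c\,\ell(\sum_i2^{-i}|d_i|)\rceil$ is admissible, and $e+|d_i|\le2^ie^{N/c}$. Therefore $\ell(d_i)\le2^iN$ and $|d_i|^{cr_i}\le2^ie^{r_iN}$. Consequently $E|d_i|^pNe^{r_iN}\ge2^i$, contradicting (4.5). □

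The following is immediate.

**Corollary 1.** *Statement (b) holds for every $\delta>0$ if and only if $K_\theta\ll K$ for small $\theta$ and $d_\theta$ converges in $L^p(K)$ for every $p<\infty$. For a single $\delta$, convergence in $L^{p'}(K)$ for one $p'>1+1/\delta$ suffices.*

To represent the derivative, we apply the splitting of Athreya and Ney (1978) and Nummelin (1978) to the nominal chain alone. We use the form given in GL, Section 3 and Proposition 4. It provides a filtration $(\mathcal F_t)$ to which $X$ and $Z$ are adapted, with $Z_{t+1}$ independent of $\mathcal F_t$, and a stopping time $\tau\ge1$ such that:

- $X_\tau\sim\varphi$ from every initial state;
- $\tau$ has an exponential moment under $E_\varphi$;
- $E_\varphi\sum_{t<\tau}g(X_t)=(\pi g)E_\varphi\tau$ for $g\in L^1(\pi)$.

Restart the construction at $\tau$ to obtain the next regeneration time $\tau'$. The two cycles have the same law, and $X_{\tau'}$ is independent of $\mathcal F_\tau$. Recall that $S_t=\sum_{u\le t}s_1(Z_u)$.

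**Theorem 3.** *Assume (G). Suppose either that (C$_1$) holds and $g$ is bounded, or that (B$_p$) holds and $g\in L^{p/(p-1)}(\pi)$. Then*
$$\pi'g=\frac1{E_\varphi\tau}\,E_\varphi\Big[S_\tau\sum_{t=0}^{\tau'-1}\big(g(X_t)-\pi g\big)\Big],\tag{4.6}$$
*and the expectation converges absolutely.*

**Proof.** Put $p=1$ in the first case, and write $E$ for $E_\varphi$. Choose $\gamma>0$ with $Ee^{2\gamma\tau'}<\infty$. For $v\ge0$ we have $v\tau'\le\gamma^{-1}v\log^+v+\tau'e^{\gamma\tau'}$. Since $E|s_1|^p\ell(s_1)<\infty$,
$$E[\tau'|s_1(Z_u)|^p;\tau\ge u]\le C\Pr(\tau\ge u)+E[\tau'e^{\gamma\tau'};\tau'\ge u].$$
This decays geometrically in $u$, so Minkowski's inequality gives
$$E\Big[\tau'\Big(\sum_{u\le\tau}|s_1(Z_u)|\Big)^p\Big]<\infty.\tag{4.7}$$
Hölder's inequality now gives absolute convergence. For $p>1$, both sides of (4.6) are continuous on $L^{p/(p-1)}(\pi)$, so it suffices to treat bounded $g$.

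The right side of (4.6) defines a finite signed measure $\eta$ of mass zero. With $\Delta_t=g(X_t)-Pg(X_{t-1})$,
$$\sum_{t<\tau'}(g-Pg)(X_t)=g(X_0)-g(X_{\tau'})+\sum_{t=1}^{\tau'}\Delta_t.$$
Multiply by $S_\tau$ and take expectations. The first two terms vanish, because $E[S_\tau\mid X_0]=0$ and $X_{\tau'}$ is independent of $S_\tau$.

By (4.7), the product of the two martingale sums can be integrated term by term, and only the diagonal survives. Writing $P'g(x)=E_x[s_1(Z_1)g(X_1)]$, we obtain
$$\eta(I-P)g=\frac{E\sum_{t<\tau}P'g(X_t)}{E\tau}=\pi P'g.$$
Differentiating $\pi_\theta=\pi_\theta P_\theta$ shows that $\pi'$ satisfies the same equation. So $\eta-\pi'$ is invariant and has mass zero. Its positive and negative parts are then invariant, hence multiples of $\pi$. Therefore $\eta=\pi'$. □

**Remark 2.** The formula of GL involves derivatives of the $m$-step and residual transition densities. Formula (4.6) uses only the score of the innovations, at the price of one more cycle. If $\tau$ is the return time to a single state, the second cycle is independent of $S_\tau$ and drops out, leaving their formula.

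## 5. Examples

**Example 1 (heavy-tailed contamination).** Consider the waiting times of a GI/GI/1 queue whose mean interarrival time lies in $(1,\infty)$. For $\alpha>1$ and $|\theta|<1$, let the service density be
$$(1-\theta^2)(1+\theta)e^{-(1+\theta)v}+\theta^2\alpha(1+v)^{-\alpha-1},\qquad v>0.$$
The nominal queue is geometric with $A=\{0\}$ (GL, Example 1), and
$$k_\theta=(1-\theta^2)(1+\theta)e^{-\theta v}+\theta^2\chi,\qquad\chi(v)=\alpha e^v(1+v)^{-\alpha-1}.$$
The first summand has expansions of all orders in $L^2(K)$, and $s_1=1-v$. Moreover, $E\chi\ell(\chi)^a<\infty$ exactly when $a<\alpha$. Since $\chi$ enters only $s_2$, condition (C$_n$) holds exactly when $n<2\alpha$.

The stationary waiting time law therefore has a total variation expansion of every order $n<2\alpha$. So does the stationary law of any other geometric recursion driven by these innovations. For $n\ge2\alpha$, some geometric recursion has no such expansion.

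For $\theta\ne0$, $k_\theta$ belongs to no $L^p$ with $p>1$, and the queue is not geometrically ergodic. If $\alpha\le2$, its stationary mean waiting time is infinite (Kiefer and Wolfowitz 1956). Small sets of this chain are bounded, and their mean hitting times grow at least linearly in the initial state. The hypotheses of Rhee and Glynn's Theorem 4.1 thus fail as well. Theorem 1 still gives an expansion of order two.

**Example 2 (the two corrections in (2.1)).** Let $s$ have a symmetric law under $K$, and put $k_\theta=1+\theta s\mathbf 1(|\theta s|\le1)$. If $s\in L^p$, then $r_\theta=O(\theta)$ and $|d_\theta|^{cr_\theta}\le|\theta|^{-cr_\theta}\to1$. Hence (B$_p$) holds exactly when $E|s|^p\ell(s)<\infty$. The logarithm cannot be omitted, and no higher power is needed.

In contrast, let $k_\theta=1-\theta^2+\theta^2\chi$ for a nonconstant density $\chi$. Now $r_\theta>0$ for $\theta\neq0$, and (B$_p$) holds exactly when $\chi\in L^{p+\epsilon}$ for some $\epsilon>0$. So the exponent $cr_\theta$ cannot be omitted either.

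**Example 3 (the exponential moment in (G)).** Let the innovations be fair signs, with $k_\theta(z)=1+\theta z$. Fix $0\le b_t\le t$ with $b_t=o(t)$. From $(t,x)$, move to $(t+1,x+z)$ if $x+z\ge b_{t+1}$, and to $(0,0)$ otherwise.

By Hoeffding's inequality, the nominal return time to $(0,0)$ satisfies $\Pr(T>t)\le e^{-b_t^2/(2t)}$. This can be made to beat any prescribed subexponential rate. For every $\theta>0$, however, the strong law gives $T=\infty$ with positive probability, and there is no stationary distribution. Without assumptions on the perturbed chains, no subexponential moment can replace the one in (G).
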